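# How SVMs can estimate the median when their loss cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

For symmetric noise, the $\epsilon$-insensitive risk identifies the conditional median only if the noise has mass near the boundary of the $\epsilon$-tube. We ask what the SVM converges to when this condition fails, and show that the answer changes at the regularization level $\lambda\asymp n^{-1/2}$. Above it, the SVM selects the risk minimizer of smallest norm. For $n^{-1}\ll\lambda\ll n^{-1/2}$, every bounded kernel whose RKHS contains the median, and all symmetric noise with some mass outside the tube, the law of the SVM becomes symmetric about the median. Averages of SVMs then estimate the median consistently. For Sobolev kernels we also find the limit of a single SVM, both for this loss and for the pinball loss with non-unique quantiles. It oscillates like the solution of an obstacle problem driven by white noise, and it converges weakly, but not strongly, to the midpoint of the set of minimizers.

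## 1 Introduction

Let P be a distribution on $X\times\mathbb R$, and let $L$ be either the $\tau$-pinball loss $L(y,t):=\max\{\tau(y-t),(\tau-1)(y-t)\}$ with $\tau\in(0,1)$, or the $\epsilon$-insensitive loss $L(y,t):=\max\{0,|y-t|-\epsilon\}$ with $\epsilon>0$. Given an i.i.d. sample $D:=((x_1,y_1),\dots,(x_n,y_n))$, a reproducing kernel Hilbert space (RKHS) $H$, and $\lambda>0$, the SVM computes

$$f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)).\tag{1}$$

For each $x$, the minimizers of the inner risk $\mathcal C_x(t):=\int L(y,t)\,d\mathrm P(y|x)$ form a compact interval

$$M(x)=[c(x)-\delta(x),\,c(x)+\delta(x)].$$

For the pinball loss, $M(x)$ is the set of conditional $\tau$-quantiles. For the $\epsilon$-insensitive loss and symmetric $\mathrm P(\cdot|x)$, the midpoint $c(x)$ is the center of symmetry, which we call the median, and $\delta(x)$ is the distance from $c(x)+\epsilon$ to the support of $\mathrm P(\cdot|x)$. Steinwart and Christmann [10, Theorem 2.7 and Lemma 3.3] showed for atom-free symmetric noise that the median is the only minimizer if there is mass around $c(x)\pm\epsilon$, and that it is not the only one otherwise. They concluded that standard SVM regression estimates the median only under such a condition. The condition fails, for example, for noise on a lattice that does not contain $\epsilon$.

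When $\delta>0$ the risk is flat on $M(x)$, but (1) still has a unique solution. *Which point of $M(x)$ does the SVM choose?* Self-calibration inequalities [13] bound the distance from $f_{D,\lambda}(x)$ to $M(x)$, and the set $M(x)$ also underlies the count of support vectors in [12]. No bound on the excess risk, however, can distinguish the points of $M(x)$. To our knowledge, the selection is understood only in two situations. If $\lambda\to0$ slowly, the SVM converges to the risk minimizer of smallest norm, see [11, Chapter 5] and [5]. Without covariates and regularization, the sample quantile keeps jumping between the end points of the quantile interval [4]. Neither suggests that the SVM can find $c$.

Our goal is to show that it can. We first prove an inequality, valid for all bounded kernels, which shows that the law of $f_{D,\lambda}$ is almost symmetric about the median if $n^{-1}\ll\lambda\ll n^{-1/2}$. We deduce that averaged SVMs estimate the median without any mass near $c\pm\epsilon$, and that $\lambda^2n\to0$ is necessary for this. We then determine the local limit of a single SVM with a Sobolev kernel. This limit shows that one SVM solution suffices to estimate the whole interval $M(x)$.

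## 2 Main results

Throughout, $y$ has a finite first moment under P and under every $\mathrm P(\cdot|x)$. Moreover, $H$ is a separable RKHS with a measurable kernel satisfying $k(x,x)\le1$, and $\Phi(x):=k(x,\cdot)$. We assume that $H$ contains a risk minimizer, i.e., that the closed convex set

$$K:=\{f\in H: f(x)\in M(x)\text{ for }\mathrm P_X\text{-almost all }x\}$$

is non-empty. We write $\Pi$ for the metric projection onto $K$ and $f^\dagger:=\Pi0$ for the risk minimizer of smallest norm. Finally, $\bar t$ denotes $t$ clipped to $[-1,1]$.

Since $c(x)$ minimizes $\mathcal C_x$, some convex combination of the two one-sided derivatives of $L(y,\cdot)$ at $c(x)$, with weights depending measurably on $x$ only, has conditional mean zero. We denote its negative by $s(x,y)$. Thus $|s|\le1$ and $\mathbb E(s|x)=0$, and we put $\sigma^2(x):=\mathbb E(s^2|x)$. For the pinball loss we have $\sigma^2(x)=\tau(1-\tau)$ if $\delta(x)>0$. For the $\epsilon$-insensitive loss we have

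$$\sigma^2(x)\ge p(x):=\mathrm P\big(|y-c(x)|>\epsilon\,\big|\,x\big),$$

with equality if $\delta(x)>0$.

**Example 2.1** *Let $f^*\in H$ satisfy $|f^*|\le1/2$, and let $y-f^*(x)$ be uniform on $\{-1/2,0,1/2\}$ and independent of $x$. Then $f^*$ is the unique median. For $\epsilon=1/4$ we have $c=f^*$, $\delta=1/4$, and $\sigma^2=2/3$, so every function within $1/4$ of the median minimizes the risk. For the pinball loss with $\tau=1/3$ we have $M(x)=[f^*(x)-1/2,f^*(x)]$.*

We begin with strong regularization. The case $\kappa=\infty$ of the following theorem is the known selection of $f^\dagger$ mentioned above. We need the theorem to show that our threshold is sharp.

**Theorem 2.2** *Let $\lambda_n\to0$ and $\lambda_n\sqrt n\to\kappa\in(0,\infty]$, and let $G$ be a centered Gaussian element of $H$ with covariance $\mathbb E\,\sigma^2(x)\Phi(x)\otimes\Phi(x)$. Then $f_{D,\lambda_n}\to\Pi(G/(2\kappa))$ in distribution in $H$. In particular, the limit is $f^\dagger$ if $\kappa=\infty$. If $\sigma=0$ almost surely, then $f_{D,\lambda_n}\to f^\dagger$ in probability for every sequence $\lambda_n\to0$.*

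For the next two results, $L$ is the $\epsilon$-insensitive loss, all $\mathrm P(\cdot|x)$ are symmetric, and the median $c$ coincides almost surely with an element of $H$. We denote the element of smallest norm with this property by $f^*$. For bounded measurable $h:X\to\mathbb R$ we further write $I_\sigma h:=\mathbb E\,h(x)\sigma^2(x)\Phi(x)\in H$.

**Theorem 2.3** *Let $\Lambda:H\to[-1,1]$ be odd and $1$-Lipschitz. Then for all $n\ge1$, $\lambda>0$, $T>0$, and all measurable $h$ with $|h|\le T$ we have*

$$\big|\mathbb E\,\Lambda(f_{D,\lambda}-f^*)\big|\le2\|f^*-I_\sigma h\|_H+4T\lambda\sqrt n+7\|f^*\|_H\sqrt{T\lambda}+12\sqrt{\frac T{\lambda n}}.\tag{2}$$

Neither $\delta$ nor the mass near $c\pm\epsilon$ appears in (2). To obtain an estimator we split the data and average, as was done in [16] for least squares. Given independent samples $D_1,\dots,D_{\nu_n}$ of size $n$, let $\hat f_n:=\nu_n^{-1}\sum_j\bar f_{D_j,\lambda_n}$.

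**Corollary 2.4** *Assume that $|y|\le1$ and $p(x)>0$ almost surely. Let $\nu_n\to\infty$, $\lambda_n\to0$, and $\lambda_nn\to\infty$. If $\lambda_n^2n\to0$, then*

$$\mathbb E\|\hat f_n-f^*\|_{L_1(\mathrm P_X)}\to0.\tag{3}$$

*Conversely, if $f^*\ne f^\dagger$, then (3) implies $\lambda_n^2n\to0$. We have $f^*\ne f^\dagger$ whenever $f^*\ne0$ and $\operatorname{ess\,inf}\delta>0$.*

The requirement of [10] that there be mass *near the boundary* of the tube is thus replaced by the requirement that there be mass *somewhere outside* it. By the last assertion of Theorem 2.2, the latter cannot simply be dropped.

The inequality (2) also gives rates. If $p$ is bounded away from zero and $f^*=I_\sigma h$ for a bounded $h$, the proof shows that $\lambda_n=n^{-2/3}$ makes the error in (3) of order at most $n^{-1/6}+\nu_n^{-1/2}$. We do not claim that this is optimal.

The range $n^{-1}\ll\lambda\ll n^{-1/2}$ is the one used for fast learning rates. Indeed, for $K\neq\emptyset$ the choice in [10, 13] is $\lambda_n=n^{-1/(2-\vartheta+\varrho\vartheta)}$, where $\varrho\in(0,1)$ is the capacity exponent. This choice lies in our range for every variance exponent $\vartheta\in(0,1]$.

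Our next goal is to describe a single SVM. From now on $L$ is either of the two losses, and we assume neither symmetry nor $c\in H$. Let $X$ be $\mathbb R^d$ or a bounded Lipschitz domain in $\mathbb R^d$, let $m>d/2$ be an integer, and let $H$ be the Sobolev space $W^m(X)$ with

$$\langle f,g\rangle_H:=\sum_{|\alpha|\le m}w_\alpha\int_X\partial^\alpha f\,\partial^\alpha g,\qquad w_\alpha>0.$$

Up to normalization, this includes the example in [10] and the Matérn kernels of integer Sobolev order. We write $Q_R:=(-R,R)^d$ and $a(u,v):=\sum_{|\alpha|=m}w_\alpha\int_{\mathbb R^d}\partial^\alpha u\,\partial^\alpha v$.

Let $\mathcal W$ be the space of linear functionals on the compactly supported $W^m$-functions that are bounded on each $W_0^m(Q_R)$. With the corresponding dual norms it is a Polish space. *White noise* is the random element $W$ of $\mathcal W$ for which every $W(\varphi)$ is centered Gaussian with variance $\|\varphi\|_{L_2}^2$. It exists because the embeddings $W_0^m(Q_R)\to L_2(Q_R)$ are Hilbert–Schmidt.

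**Definition 2.5** *A function $U\in W^m_{\rm loc}(\mathbb R^d)$ with $|U|\le1$ is called a ground state for $\omega\in\mathcal W$ if*

$$2a(U,\varphi)\ge\omega(\varphi)\tag{4}$$

*for all compactly supported $\varphi\in W^m(\mathbb R^d)$ with $|U+\varphi|\le1$.*

In other words, no local change of $U$ between the obstacles $\pm1$ decreases the formal energy $a(U,U)-\omega(U)$. Second order problems of this kind on bounded domains were studied in [15].

**Theorem 2.6** *White noise almost surely has exactly one ground state $U$, and $U$ is a measurable function of the noise. The field $U$ is stationary and has the same law as $-U$. The law of $U(0)$ has support $[-1,1]$.*

**Definition 2.7** *A point $\xi\in X$ is called regular if*

1. *near $\xi$, the marginal $\mathrm P_X$ has a Lebesgue density $\pi$ that is positive and continuous at $\xi$;*
2. *$c$ and $\delta$ are continuous at $\xi$, and $x\mapsto\mathrm P(\cdot|x)$ is weakly continuous at $\xi$;*
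3. *$\sigma(\xi)>0$ or $\delta(\xi)=0$.*

The third condition always holds for the pinball loss. In Example 2.1 every point is regular if $\mathrm P_X$ has a positive continuous density.

**Theorem 2.8** *Assume that $\lambda_n^2n\to0$ and $\lambda_n^{d/(2m)}n\to\infty$, and put $\ell_n:=(\lambda_n^2n)^{1/(4m-d)}$. Let $\xi$ be regular and $\xi_n\to\xi$. Then, in distribution with respect to locally uniform convergence in $z\in\mathbb R^d$,*

$$f_{D,\lambda_n}(\xi_n+\ell_nz)\ \longrightarrow\ c(\xi)+\delta(\xi)\,U(z/b),\qquad b:=\Big(\frac{\delta^2(\xi)}{\sigma^2(\xi)\pi(\xi)}\Big)^{1/(4m-d)},$$

*where the limit is the constant $c(\xi)$ if $\delta(\xi)=0$. If $\xi_n'$ is a second sequence with a regular limit and $|\xi_n-\xi_n'|/\ell_n\to\infty$, then the two fields converge jointly and their limits are independent.*

The law of $U$ depends neither on P nor on $\tau$, $\epsilon$, or $(\lambda_n)$. The theorem also covers the common choice $\lambda_n=1/(2Cn)$ with a fixed cost parameter $C$.

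**Corollary 2.9** *Let $\lambda_n$ be as in Theorem 2.8, and let all $\mathrm P(\cdot|x)$ be supported in $[-1,1]$. Then the following limits hold in probability.*

*i) If $\mathrm P_X$-almost every point is regular, then for all bounded measurable $\varphi$,*

$$\int\varphi\,(\bar f_{D,\lambda_n}-c)\,d\mathrm P_X\to0,\qquad\text{whereas}\qquad\|\bar f_{D,\lambda_n}-c\|_{L_1(\mathrm P_X)}\to\mathbb E|U(0)|\int\delta\,d\mathrm P_X.$$

*ii) If $\xi$ is regular, $r_n\to0$, and $r_n/\ell_n\to\infty$, then for all continuous $F:\mathbb R\to\mathbb R$,*

$$(2r_n)^{-d}\int_{\xi+Q_{r_n}}F(\bar f_{D,\lambda_n}(x))\,dx\to\mathbb E\,F\big(c(\xi)+\delta(\xi)U(0)\big).$$

By ii), the local mean of one SVM solution estimates $c(\xi)$, and its local standard deviation estimates $\delta(\xi)$ up to the positive factor $(\mathbb EU(0)^2)^{1/2}$. For the $\epsilon$-insensitive loss and symmetric noise, local averaging therefore recovers the median. For the pinball loss it recovers the midpoint of the quantile interval, even if $\tau\ne1/2$. We do not know whether there are analogous results for non-integer $m$.

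## 3 Proofs

Let us first split the loss into a linear part and the remainder

$$B(x,y,t):=L(y,t)-L(y,c(x))+s(x,y)(t-c(x)).$$

This function is convex in $t$ and satisfies $0\le B\le2|t-c(x)|$ and $\mathbb E(B(x,y,t)|x)=\mathcal C_x(t)-\mathcal C_x(c(x))$. For $\mathrm P(\cdot|x)$-almost all $y$ it therefore vanishes at the end points of $M(x)$, and hence on all of $M(x)$. Moreover, $\mathcal E(f):=\mathbb E B(x,y,f(x))$ is the excess risk of $f$. We write $s_i:=s(x_i,y_i)$, $B_i:=B(x_i,y_i,\cdot)$, and

$$\zeta_n:=\frac1n\sum_is_i\Phi(x_i),\qquad\Psi_n(f):=\frac1n\sum_iB_i(f(x_i)).$$

Up to a term that does not depend on $f$, the objective in (1) equals

$$\lambda\|f\|_H^2-\langle\zeta_n,f\rangle_H+\Psi_n(f).\tag{5}$$

***Proof of Theorem 2.2:*** We use a convexity argument in the spirit of [6]. For $v\in H$ let $\Pi_nv$ minimize $\|f-v\|_H^2+\Psi_n(f)/\lambda_n$. As a proximal map, $\Pi_n$ is $1$-Lipschitz, and (5) gives $f_{D,\lambda_n}=\Pi_n(\zeta_n/(2\lambda_n))$. Fix $v$. Since $\Psi_n(\Pi v)=0$ almost surely, we have

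$$\|\Pi_nv-v\|_H^2+\Psi_n(\Pi_nv)/\lambda_n\le\|\Pi v-v\|_H^2.\tag{6}$$

By the uniform law of large numbers for Lipschitz losses over RKHS balls [2], we almost surely have $\Psi_n\to\mathcal E$ uniformly on balls. Hence $\mathcal E(\Pi_nv)\to0$, and every weak cluster point of $\Pi_nv$ lies in $K$. By (6) it equals $\Pi v$, and by (6) again the convergence holds in norm.

Separability and the Lipschitz property now show that almost surely $\Pi_n\to\Pi$ uniformly on compact sets. By the central limit theorem in $H$, the sequence $\zeta_n/(2\lambda_n)$ is tight and converges in distribution to $G/(2\kappa)$. This gives the first assertion. If $\sigma=0$ almost surely, then $\zeta_n=0$, which gives the last one. ∎

For Theorem 2.3 we recall the following consequence of stability, see [3] and [9, Corollary 13.8]. If a loss is convex and $1$-Lipschitz in $f\in H$ and has risk $\mathcal R$, then its regularized empirical minimizer satisfies

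$$\mathbb E\,\mathcal R(f_{D,\lambda})\le\mathcal R(f)+\lambda\|f\|_H^2+\frac2{\lambda n},\qquad f\in H.\tag{7}$$

We also need a simple perturbation bound.

**Lemma 3.1** *Let $F-\lambda\|\cdot\|_H^2$ be convex, $\Psi\ge0$, and $\zeta\in H$. If $f_0$ minimizes $F$ and $f_1$ minimizes $F-\langle\zeta,\cdot\rangle_H+\Psi$, then $\|f_1-f_0\|_H^2\le\|\zeta\|_H^2/\lambda^2+2\Psi(f_0)/\lambda$.*

***Proof:*** We have $\lambda\|f_1-f_0\|_H^2\le F(f_1)-F(f_0)\le\langle\zeta,f_1-f_0\rangle_H+\Psi(f_0)$. The inner product is at most $\lambda\|f_1-f_0\|_H^2/2+\|\zeta\|_H^2/(2\lambda)$. ∎

The idea of the next proof is that the pull of the regularizer towards zero can be imitated by resampling about $\lambda n$ observations. If $\lambda n\ll\sqrt n$, this change cannot be detected, as is familiar from local alternatives in Le Cam's theory [14].

***Proof of Theorem 2.3:*** Put $\theta:=2T\lambda$. We may assume $\theta\sqrt n\le1/2$, since (2) is trivial otherwise. Define

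$$g_D:=\arg\min_{g\in H}\ \lambda\|g\|_H^2+\frac1n\sum_iL\big(y_i,f^*(x_i)+g(x_i)\big).$$

The reflection $y\mapsto2f^*(x)-y$ preserves P and changes the sign of $g_D$. Hence $\mathbb E\Lambda(g_D)=0$.

Let $\mathrm P'$ be the distribution with density $1-hs/T\in[0,2]$ with respect to P. Independently of $D$, draw i.i.d. pairs $(x_i',y_i')\sim\mathrm P'$ and independent Bernoulli variables $\beta_i$ with mean $\theta$. Let $\tilde D$ arise from $D$ by replacing $(x_i,y_i)$ with $(x_i',y_i')$ whenever $\beta_i=1$. Its entries are i.i.d. with P-density $1-\theta hs/T$. The $\chi^2$-divergence of its law from $\mathrm P^n$ is therefore at most $(1+\theta^2)^n-1\le4n\theta^2$, and we obtain

$$|\mathbb E\Lambda(g_{\tilde D})|\le2\theta\sqrt n=4T\lambda\sqrt n.\tag{8}$$

It remains to compare $f_{D,\lambda}$ with $\tilde f:=f^*+g_{\tilde D}$. We compare both with the minimizer $f_0$ of

$$F(f):=\lambda\|f\|_H^2+\frac1n\sum_i(1-\beta_i)L(y_i,f(x_i)).$$

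Applying (7) to the loss $(1-\beta)L$ and using $\theta\le1/2$ gives $\mathbb E\mathcal E(f_0)\le2\lambda\|f^*\|_H^2+4/(\lambda n)$. By strong convexity, setting one $\beta_i$ to $1$ moves $f_0$ by at most $1/(\lambda n)$. Consequently,

$$\mathbb E\big(\mathcal E(f_0)\,\big|\,\beta_i=1\big)\le\Delta:=2\lambda\|f^*\|_H^2+\frac5{\lambda n}.$$

Now $f_{D,\lambda}$ minimizes $F-\langle\zeta,\cdot\rangle_H+\Psi$, where $\zeta:=n^{-1}\sum_i\beta_is_i\Phi(x_i)$ and $\Psi(f):=n^{-1}\sum_i\beta_iB_i(f(x_i))$. We have $\mathbb E\|\zeta\|_H^2\le\theta/n$. Given $\beta_i=1$, the function $f_0$ is independent of $(x_i,y_i)$, and hence $\mathbb E\Psi(f_0)\le\theta\Delta$. Lemma 3.1 yields

$$\mathbb E\|f_{D,\lambda}-f_0\|_H^2\le8T\lambda\|f^*\|_H^2+\frac{22T}{\lambda n}.\tag{9}$$

The function $\tilde f$ solves (1) for the sample $\tilde D$ and the regularizer $\lambda\|f-f^*\|_H^2$. It thus minimizes $F-\langle\tilde\zeta,\cdot\rangle_H+\tilde\Psi$, where

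$$\tilde\zeta:=2\lambda f^*+\frac1n\sum_i\beta_is(x_i',y_i')\Phi(x_i'),\qquad\tilde\Psi(f):=\frac1n\sum_i\beta_iB(x_i',y_i',f(x_i')).$$

Since $\mathbb E_{\mathrm P'}s\Phi=-I_\sigma h/T$, we have $\mathbb E\tilde\zeta=2\lambda(f^*-I_\sigma h)$, and so $\mathbb E\|\tilde\zeta\|_H^2\le4\lambda^2\|f^*-I_\sigma h\|_H^2+\theta/n$. Moreover, $\mathrm P'\le2\mathrm P$ gives $\mathbb E\tilde\Psi(f_0)\le2\theta\Delta$. By Lemma 3.1,

$$\mathbb E\|\tilde f-f_0\|_H^2\le4\|f^*-I_\sigma h\|_H^2+16T\lambda\|f^*\|_H^2+\frac{42T}{\lambda n}.\tag{10}$$

The left side of (2) is at most $|\mathbb E\Lambda(g_{\tilde D})|+\mathbb E\|f_{D,\lambda}-\tilde f\|_H$. The assertion now follows from (8), (9), and (10), since $\sqrt8+4\le7$ and $\sqrt{22}+\sqrt{42}\le12$. ∎

***Proof of Corollary 2.4:*** Let $\mathrm{bias}_n:=\|\mathbb E\bar f_{D,\lambda_n}-f^*\|_{L_1(\mathrm P_X)}$. The error in (3) lies between $\mathrm{bias}_n$ and $\mathrm{bias}_n+\nu_n^{-1/2}$, so (3) is equivalent to $\mathrm{bias}_n\to0$. Outside $[-1,1]$ the inner risk grows with slope at least $p(x)/2$, and hence

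$$p(x)\,|t-\bar t|\le2\big(\mathcal C_x(t)-\mathcal C_x(c(x))\big).\tag{11}$$

Assume that $\lambda_n^2n\to0$. If $f\in H$ is orthogonal to all $I_\sigma h$, then $\sigma^2f=0$ almost surely. Thus $f=0$ almost surely, and the minimality of $\|f^*\|_H$ gives $f\perp f^*$. Therefore $f^*$ lies in the closure of the range of $I_\sigma$. Letting first $n\to\infty$ and then $I_\sigma h\to f^*$ in (2), we find $\mathbb E\Lambda(f_{D,\lambda_n}-f^*)\to0$ uniformly in $\Lambda$.

We apply this to $\Lambda_x(g):=\overline{g(x)/2}$. For almost all $x$ and all $f\in H$ we have

$$\big|\bar f(x)-f^*(x)-2\Lambda_x(f-f^*)\big|\le\min\{4,|f(x)-\bar f(x)|\}.$$

For $f=f_{D,\lambda_n}$, the integral of the right side with respect to $\mathrm P^n\otimes\mathrm P_X$ tends to zero by (7), (11), and $p>0$. Hence $\mathrm{bias}_n\to0$. If $p$ is bounded away from zero, this integral is $O(\lambda_n+1/(\lambda_nn))$, which gives the rate stated after the corollary.

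Conversely, suppose that $f^*\ne f^\dagger$ and that $\lambda_n\sqrt n\to\kappa\in(0,\infty]$ along a subsequence. Put $V:=G/(2\kappa)$. By (11), the functions in $K$ take values in $[-1,1]$ almost surely. Theorem 2.2 then gives $\mathrm{bias}_n\to\|\mathbb E\Pi V-f^*\|_{L_1(\mathrm P_X)}$ along the subsequence.

The set $K-f^*$ is symmetric, so the projection $\Pi_0$ onto it is odd. Since $V$ is symmetric, we get $\mathbb E\Pi V-f^*=\mathbb E\Pi_0(V-f^*)=-\mathbb E\Pi_0(V+f^*)$. Projections are firmly non-expansive, and therefore

$$-4\langle\mathbb E\Pi V-f^*,f^*\rangle_H=\mathbb E\langle\Pi_0(V+f^*)-\Pi_0(V-f^*),2f^*\rangle_H\ge\mathbb E\|\Pi_0(V+f^*)-\Pi_0(V-f^*)\|_H^2.$$

The last integrand is continuous in $V$ and equals $4\|f^\dagger-f^*\|_H^2>0$ at $0$, which belongs to the support of $V$. Hence $\mathbb E\Pi V-f^*$ is not orthogonal to $f^*$, and so it does not vanish almost surely. Thus (3) fails.

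Finally, if $\operatorname{ess\,inf}\delta>0$, then $(1-t)f^*\in K$ for small $t>0$. This shows $f^\dagger\ne f^*$ unless $f^*=0$. ∎

Let us now turn to Sobolev spaces. We fix $\chi_0\in C_c^\infty(Q_1)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $Q_{1/2}$, and write $|\nabla^mu|^2:=\sum_{|\alpha|=m}w_\alpha(\partial^\alpha u)^2$. Let $\mathcal W_0$ be the Borel set of all $\omega\in\mathcal W$ for which the numbers $\omega(\chi_0(\cdot-2j))$, $j\in\mathbb Z^d$, are unbounded above and below. For white noise these numbers are i.i.d. Gaussian, so $W\in\mathcal W_0$ almost surely.

**Lemma 3.2** *Every $\omega\in\mathcal W_0$ has at most one ground state $U$, and this ground state satisfies $\sup U=1$ and $\inf U=-1$. The $\omega\in\mathcal W_0$ that have a ground state form a Borel set, on which $\omega\mapsto U$ is Borel measurable.*

***Proof:*** If $\sup U<1$, then a positive multiple of $\varphi_j:=\chi_0(\cdot-2j)$ is admissible in (4). Integration by parts gives $\omega(\varphi_j)\le2a(U,\varphi_j)\le C\|U\|_\infty$ for all $j$, which is impossible. In the same way we find $\inf U=-1$.

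Let $U$ and $U'$ be ground states and $g:=U-U'$. For $\chi\in C_c^\infty$ with $0\le\chi\le1$, the function $-\chi g$ is admissible for $U$, and $\chi g$ is admissible for $U'$. Adding the two inequalities gives $a(g,\chi g)\le0$. By scaling, the same holds for $g_R:=g(R\,\cdot)$.

We now use the classical Caccioppoli argument. Put $I_j^2:=\sum_{|\alpha|=j}\|\chi_0^j\partial^\alpha g_R\|_{L_2(Q_1)}^2$. Taking $\chi=\chi_0^{2m}$, the Leibniz rule gives $I_m\le C\sum_{j<m}I_j$. Integration by parts gives $I_j^2\le CI_{j-1}(I_j+I_{j+1})$ for $0<j<m$, and by induction $I_j\le\gamma I_m+C_\gamma I_0$ for all $j<m$ and $\gamma>0$. Hence $I_m\le CI_0\le C'$, where $C'$ does not depend on $R$. Scaling back, we obtain

$$\int_{Q_{R/2}}|\nabla^mg|^2\le CR^{d-2m}\to0,\qquad R\to\infty.$$

Thus $g$ is a bounded polynomial, i.e., a constant. Since $\sup U=\sup U'$, we conclude $g=0$.

The admissible $\varphi$ in (4) are exactly the functions $\chi(v-U)$ with $\chi$ as above, $v\in W^m_{\rm loc}$, and $|v|\le1$. The pairs $(\omega,U)$ satisfying Definition 2.5 therefore form a closed subset of $\mathcal W\times W^m_{\rm loc}$, and the projection to $\omega$ is injective on the pairs with $\omega\in\mathcal W_0$. The last assertion follows from the Lusin–Souslin theorem [7, Section 15.A], by which an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. ∎

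The next lemma is a qualitative form of the sampling inequalities of scattered data approximation, cf. [8].

**Lemma 3.3** *For every $\gamma>0$ there is a $J\in\mathbb N$ such that, if $Q_1$ is split into $J^d$ congruent cubes $I$, then all $u\in W^m(Q_1)$ satisfy*

$$\|u\|_{W^{m-1}(Q_1)}^2\le\gamma\int_{Q_1}|\nabla^mu|^2+J\max_I\inf_Iu^2.$$

***Proof:*** Otherwise there is for every $J$ a counterexample $u_J$ with $\|u_J\|_{W^{m-1}(Q_1)}=1$. This sequence is bounded in $W^m(Q_1)$. Since $m>d/2$, a subsequence converges both in $W^{m-1}(Q_1)$ and uniformly. Its limit is continuous and has norm one. But $\max_I\inf_Iu_J^2\le1/J$, so the limit vanishes identically, which is a contradiction. ∎

In the following we work under the assumptions of Theorem 2.8 and write $\lambda:=\lambda_n$ and $\ell:=\ell_n$. We have $\ell\to0$ and

$$N:=n\ell^d=(\lambda^{d/(2m)}n)^{4m/(4m-d)}\to\infty,\qquad\frac{\ell^{2m-d}}{\lambda n}=N^{-1/2}.$$

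Define $z_i:=(x_i-\xi_n)/\ell$, $U_n(z):=f_{D,\lambda}(\xi_n+\ell z)$, and

$$a_n(u,v):=\sum_{|\alpha|\le m}w_\alpha\ell^{2(m-|\alpha|)}\int_{(X-\xi_n)/\ell}\partial^\alpha u\,\partial^\alpha v,\qquad W_n(u):=N^{-1/2}\sum_is_iu(z_i).$$

Multiplying (5) by $\ell^{2m-d}/\lambda$ shows that $U_n$ minimizes $a_n(u,u)-W_n(u)+N^{-1/2}\sum_iB_i(u(z_i))$. Let $\chi$ be smooth and compactly supported in the rescaled domain, with $0\le\chi\le1$, and let $v$ be locally in $W^m$. We compare $U_n$ with $U_n-t\chi(U_n-v)$, use the convexity of $B_i$, and let $t\downarrow0$. This gives

$$2a_n\big(U_n,\chi(U_n-v)\big)+N^{-1/2}\sum_i\chi(z_i)\big(B_i(U_n(z_i))-B_i(v(z_i))\big)\le W_n\big(\chi(U_n-v)\big).\tag{12}$$

Moreover, for $t\notin M(\xi)$, regularity shows that $x\mapsto\mathbb E(B(x,y,t)|x)$ is continuous and positive at $\xi$. Since $B(x,y,t)$ is bounded for $x$ near $\xi$, there is an $\eta>0$, depending on $t$, such that

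$$\mathrm P\big(B(x,y,t)\ge\eta\,\big|\,x\big)\ge\eta\qquad\text{for all }x\text{ near }\xi.\tag{13}$$

The main step is the following local bound. We prove it by iterating from large to small scales, a method familiar from stochastic homogenization [1].

**Proposition 3.4** *For every fixed $R$, both $\|U_n\|_{W^m(Q_R)}$ and $S(R):=N^{-1/2}\sum_{z_i\in Q_R}B_i(U_n(z_i))$ are bounded in probability as $n\to\infty$.*

***Proof:*** Choose $t_0$ with $M(\xi)\subset(-t_0,t_0)$. Then choose $r\in(0,1]$ and $\eta>0$ such that $\xi+Q_{2r}\subset X$ and such that on this cube we have $|c|<t_0$, $\pi(\xi)/2\le\pi\le2\pi(\xi)$, and (13) for $t=\pm t_0$. Let $n$ be large, and let $R_n$ be the largest power of two with $\ell R_n\le r$. Below, $R$ ranges over the powers of two in $[1,R_n]$, and constants depend on neither $n$ nor $R$. Put $U^\dagger:=f^\dagger(\xi_n+\ell\,\cdot)$, $u:=U_n-U^\dagger$, and

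$$E(R):=\int_{Q_R}|\nabla^mu|^2,\qquad e(R):=\frac{E(R)+S(R)}{R^{2m}},\qquad[u]_R^2:=\sum_{|\alpha|<m}R^{2(|\alpha|-m)}\|\partial^\alpha u\|_{L_2(Q_R)}^2.$$

*The largest scale.* Comparing $f_{D,\lambda}$ with $f^\dagger$ in (5) and using Young's inequality gives

$$\lambda\|f_{D,\lambda}-f^\dagger\|_H^2+\Psi_n(f_{D,\lambda})\le\|\zeta_n-2\lambda f^\dagger\|_H^2/\lambda.$$

The right side has expectation at most $C/(\lambda n)$. After multiplication by $\ell^{2m-d}/\lambda$ we obtain $\mathbb E(E(R_n)+S(R_n))\le C\ell^{-2m}$. Since $\ell R_n>r/2$, this means $\mathbb Ee(R_n)\le C$.

*Lower order derivatives.* Let $\gamma>0$, take $J$ from Lemma 3.3, and split each $Q_R$ into $J^d$ congruent cubes $I$. For each $I$ and each sign, the number of $z_i\in I$ with $B_i(\pm t_0)\ge\eta$ is binomial with mean at least $2c_1NR^d$, where $c_1>0$ depends on $\gamma$. Let $\mathcal G_n$ be the event that, for all $R$, all these numbers are at least $c_1NR^d$. By Chernoff's bound, its complement has probability at most $2J^d\sum_Re^{-c_1NR^d/4}\to0$.

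If $B_i(\pm t_0)\ge\eta$, convexity gives $B_i(\pm t)\ge\eta(t-t_0)/(2t_0)$ for $t\ge t_0$. On a cube $I$, either $|U_n|\le t_0$ somewhere, or $U_n$ has constant sign and $|U_n|>t_0$. In the second case we have, on $\mathcal G_n$,

$$\sqrt N\,S(R)\ge c_1NR^d\,\eta\,\frac{\inf_I|U_n|-t_0}{2t_0}.$$

Since $|U^\dagger|\le\|f^\dagger\|_H$, both cases give $\inf_I|u|\le C_\gamma(1+S(R)N^{-1/2}R^{-d})$. Applying Lemma 3.3 to $u(R\,\cdot)$ then shows that, on $\mathcal G_n$,

$$R^{-2m}[u]_R^2\le\gamma\,e(R)+C_\gamma\Big(1+\frac{e(R)^2}{NR^d}\Big).\tag{14}$$

*From $R$ to $R/2$.* Let $R\ge2$, $\chi:=\chi_0(\cdot/R)$, and $A_R^2:=E(R)+[u]_R^2$. The Leibniz rule, the bound $\ell\le1/R$, and $a_n(U^\dagger,U^\dagger)=\ell^{2m-d}\|f^\dagger\|_H^2\le C$ yield

$$a_n(u,\chi u)\ge E(R/2)-CA_R[u]_R,\qquad|a_n(U^\dagger,\chi u)|\le CA_R.$$

Let $Z_R$ be the norm of the functional $\varphi\mapsto(NR^d)^{-1/2}\sum_is_i\varphi(z_i/R)$ on $W_0^m(Q_1)$. Its summands are independent and centered, point evaluations are uniformly bounded on this Hilbert space, and $n\mathrm P(z_1\in Q_R)\le CNR^d$. Hence $\mathbb EZ_R^2\le C$. By scaling we further have $|W_n(\chi u)|\le CZ_RR^mA_R$.

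We now use (12) with $v=U^\dagger$, for which $B_i(v(z_i))=0$ almost surely. Together with Young's inequality this gives

$$E(R/2)+S(R/2)\le CA_R\big([u]_R+(1+Z_R)R^m\big)\le\frac{4^{-m}}{16}E(R)+C_1\big([u]_R^2+(1+Z_R^2)R^{2m}\big),$$

where $C_1$ does not depend on $\gamma$. We fix $\gamma:=4^{-m}/(16C_1)$, divide by $(R/2)^{2m}$, and insert (14). On $\mathcal G_n$ we obtain

$$e(R/2)\le\frac{e(R)}8+C_2(1+Z_R^2)+C_2\frac{e(R)^2}{NR^d}.\tag{15}$$

*Iteration.* The random variable $\Gamma_n:=e(R_n)+8C_2\sum_R(1+Z_R^2)/R$ has bounded expectation. With probability tending to one, both $\mathcal G_n$ and $C_2\Gamma_n\le N/4$ therefore hold. On this event, $e(R)\le\Gamma_nR$ and (15) imply

$$e(R/2)\le\Gamma_nR\Big(\frac18+\frac18+\frac14\Big)=\Gamma_n\frac R2.$$

Starting from $R_n$, we find $e(R)\le\Gamma_nR$ for all $R$. Together with (14), this bounds $S(R)$ and $\|u\|_{W^m(Q_R)}$ in probability for fixed $R$. Finally, $\|U^\dagger\|_\infty$ and $\int_{Q_R}|\nabla^mU^\dagger|^2$ are bounded, so $\|U^\dagger\|_{W^m(Q_R)}$ is bounded by Lemma 3.3. ∎

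***Proof of Theorems 2.6 and 2.8:*** After multiplication by $\chi_0(\cdot/R_n)$, which eventually changes nothing on any fixed cube, we regard $U_n$ as an element of $C(\mathbb R^d)$. Proposition 3.4 and the compact Sobolev embedding show that $(U_n)$ is tight.

Let us first show that every subsequential limit $U_\infty$ takes values in $M(\xi)$. Fix $t>\max M(\xi)$ and a closed cube $I\subset Q_R$. For large $n$ and $z_i\in I$ we have $c(x_i)<t$, so $B_i$ is non-decreasing on $[t,\infty)$. If $\min_IU_n>t$, then $S(R)\ge N^{-1/2}\sum_{z_i\in I}B_i(t)$. By (13) the right side tends to infinity in probability. Proposition 3.4 thus gives $\mathrm P^n(\min_IU_n>t)\to0$, and the portmanteau theorem gives $\min_IU_\infty\le t$ almost surely. Using rational $t$ and $I$, and the same argument below $M(\xi)$, proves the claim. This settles the case $\delta(\xi)=0$.

Now let $\delta(\xi)>0$, and fix interior points $t_1<t_2$ of $M(\xi)$. For $x$ near $\xi$ they belong to $M(x)$, so $s(x,y)=(L(y,t_1)-L(y,t_2))/(t_2-t_1)$ for $\mathrm P(\cdot|x)$-almost all $y$. This is a bounded continuous function of $y$, and hence $\sigma$ is continuous at $\xi$. With $\varsigma^2:=\sigma^2(\xi)\pi(\xi)$ we obtain, for $\varphi\in W_0^m(Q_R)$,

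$$\mathbb EW_n(\varphi)^2=\int(\sigma^2\pi)(\xi_n+\ell z)\,\varphi(z)^2\,dz\to\varsigma^2\|\varphi\|_{L_2}^2.$$

The summands of $W_n(\varphi)$ are uniformly $O(N^{-1/2})$, so Lindeberg's theorem applies. Moreover, for an orthonormal basis $(\varphi_j)$ of $W_0^m(Q_R)$ and large $n$, we have $\mathbb EW_n(\varphi_j)^2\le C\|\varphi_j\|_{L_2}^2$ for all $j$. These bounds are summable, which gives tightness in the dual norm. Consequently, $W_n\to\varsigma W$ in distribution in $\mathcal W$.

Every subsequence thus has a further subsequence along which $U_n$, $W_n$, and the norms $\|U_n\|_{W^m(Q_R)}$, $R\in\mathbb N$, converge jointly. By Skorokhod's representation theorem we may assume that they converge almost surely. Then $U_n\to U_\infty$ weakly in $W^m(Q_R)$ and strongly in $W^{m-1}(Q_R)$ for all $R$.

Let $\chi:=\chi_0(\cdot/R)$, and let $v\in W^m_{\rm loc}$ take values in a compact subset of the interior of $M(\xi)$. For large $n$ we almost surely have $B_i(v(z_i))=0$ whenever $z_i\in Q_R$. Hence (12) gives

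$$2a_n\big(U_n,\chi(U_n-v)\big)\le W_n\big(\chi(U_n-v)\big).$$

This inequality involves only $U_n$ and $W_n$, so it also holds in the Skorokhod representation. Its right side converges, because $W_n$ converges in norm and its argument converges weakly. On the left, $\int\chi|\nabla^mU_n|^2$ is weakly lower semicontinuous. The other terms with $|\alpha|=m$ pair a weakly with a strongly convergent factor, and the terms with $|\alpha|<m$ are $O(\ell^2)$. Therefore,

$$2a\big(U_\infty,\chi(U_\infty-v)\big)\le\varsigma W\big(\chi(U_\infty-v)\big).$$

By separability and continuity in $v$, this holds almost surely for all $R\in\mathbb N$ and all $v\in W^m_{\rm loc}$ with values in $M(\xi)$. Taking $v=U_\infty+\varphi$ and $R$ large, we get $2a(U_\infty,\varphi)\ge\varsigma W(\varphi)$ for all compactly supported $\varphi$ for which $U_\infty+\varphi$ has values in $M(\xi)$. Since $b^{2m-d/2}=\delta(\xi)/\varsigma$, a change of variables shows that

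$$U:=\frac{U_\infty(b\,\cdot)-c(\xi)}{\delta(\xi)}$$

is a ground state for the white noise $\varphi\mapsto b^{-d/2}W(\varphi(\cdot/b))$.

Applied to Example 2.1 with a positive continuous density, this proves existence in Theorem 2.6. Lemma 3.2 gives uniqueness and measurability. Translations and the change of sign preserve both Definition 2.5 and the law of $W$, so $U$ is stationary and symmetric. Since $U$ is continuous with $\inf U=-1$ and $\sup U=1$, it enters any given open subinterval of $(-1,1)$ at some rational point. By stationarity, $U(0)$ lies in this subinterval with positive probability. This completes the proof of Theorem 2.6.

Lemma 3.2 also shows that all subsequential limits $U_\infty$ have the same law, which proves the convergence in Theorem 2.8. For two sequences $\xi_n$ and $\xi_n'$, independence is trivial if one of the limits is constant. Otherwise we run the above argument jointly. For fixed $R$, the cubes $\xi_n+Q_{\ell R}$ and $\xi_n'+Q_{\ell R}$ are eventually disjoint. The two noises are then uncorrelated on $W_0^m(Q_R)$, so their jointly Gaussian limits are independent. Each limiting field is a measurable function of its own noise, and hence the fields are independent as well. ∎

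***Proof of Corollary 2.9:*** We first check that $M(x)\subset[-1,1]$ at regular points. Suppose that $t\in M(x)$ and $t>1$. Clipping does not increase the loss, so $[1,t]\subset M(x)$ and $\delta(x)>0$. On this interval $L(y,\cdot)$ is non-decreasing with slope $-s(x,y)$. Since $\mathbb E(s|x)=0$, we get $\sigma(x)=0$, contrary to regularity. The case $t<-1$ is analogous.

Let $F:X\times[-1,1]\to\mathbb R$ be bounded, measurable, and continuous in its second argument. For regular $x$ put

$$Y_n(x):=F(x,\bar f_{D,\lambda_n}(x))-\mathbb EF\big(x,c(x)+\delta(x)U(0)\big).$$

By Theorem 2.8 we have $\mathbb EY_n(x)Y_n(x')\to0$ for distinct regular $x$ and $x'$. Regular points are not atoms of $\mathrm P_X$, so under the assumption of i) this covers almost all pairs. Dominated convergence then gives $\mathbb E(\int Y_n\,d\mathrm P_X)^2\to0$. Since $\mathbb EU(0)=0$, the choices $F(x,t)=\varphi(x)t$ and $F(x,t)=|t-\bar c(x)|$ prove i).

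For ii), write the average as an integral over $z\in Q_1$. For $z\ne z'$, Theorem 2.8 applies to $\xi_n:=\xi+r_nz$ and $\xi_n':=\xi+r_nz'$, because $r_n/\ell_n\to\infty$. The same second moment argument now yields the assertion. ∎
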